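# On the Energy of Limited Communication Decentralized Estimation of Lossless Plants: Undirected versus Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In limited communication decentralized estimation, each sensor broadcasts a scalar state, updates it with constant weights, and must recover the state of a plant. Existing conditions address recovery in exact arithmetic. This paper studies the transmitted energy that recovery requires when the updates are noisy. We consider stable linear time-invariant schemes and observable plants with an orthogonal state matrix. Upper bounds hold up to factors polynomial in the plant's order and in the inverses of its eigenvalue gap, its observability margin and the target error.

For plants with simple eigenvalues and networks of $m$ sensors, we prove three results. On every connected undirected graph, memoryless scalar sensors need energy at most $m^{O(\log\log m)}$. On certain directed graphs that meet the known structural conditions, a plant with polynomially bounded parameters forces energy $e^{\Omega(m)}$ for memoryless scalar sensors, and $e^{\Omega(m^{1/4})}$ for arbitrary scalar sensors. With two scalars per sensor, polynomial energy suffices on every strongly connected graph. The upper bounds extend to repeated eigenvalues with proportionally larger sensor states.

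## I. Introduction

A sensor network that monitors a large dynamical system must often give each of its nodes an estimate of the whole state. Distributed observers usually do this by exchanging vectors as large as the state itself [3], [4]. Alexandru, Pequito, Jadbabaie and Pappas [1], [2] proposed a more frugal scheme, related to the linear iterations of [5]. Each sensor holds one scalar and replaces it, at every step, by its measurement plus a fixed combination of the scalars that it hears. They gave graph conditions for observability from every sensor, including for *memoryless* sensors that act only as relays. They left open how the scheme behaves under an energy budget, and how the dimension of the sensor states affects accuracy and the number of links needed.

Rank conditions cannot settle these questions, and this includes the conditions that compare cuts with eigenvalue multiplicities [6], [7]. A signal that crosses many relays may arrive exponentially attenuated, which noise makes fatal. Raising the gains is no obvious remedy, because information must travel in both directions through the same scalars, so every relay also amplifies echoes. Relays with buffers can subtract their echoes [11], but memoryless relays cannot. Exponential energy bounds are known for classes of networks with given weights [8], weights can be tuned numerically [9], and the error exponent of a fixed network at high signal-to-noise ratio is studied in [10]. To our knowledge, the growth of the energy with the size of the network, under the *best* weights, has not been determined.

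We study this growth for plants with an orthogonal state matrix, whose largest eigenvalue multiplicity we denote by $g$. Up to polynomial factors in the plant parameters and the accuracy, the contributions are as follows: (*i*) memoryless sensors of dimension $g$ attain energy $m^{O(\log\log m)}$ on every connected undirected graph, and vertex connectivity can be traded for dimension; (*ii*) on directed graphs this fails already for $g=1$, where memoryless scalar sensors can require exponential energy although the conditions of [1] hold; and (*iii*) dimension $2g$ gives polynomial energy on every strongly connected graph. Thus, for simple eigenvalues, the least dimension that guarantees almost polynomial energy is one on undirected networks and two on directed networks.

## II. Problem Statement

Consider a plant measured by $m\ge2$ sensors,

$$x[k+1]=Ax[k],\qquad y_i[k]=c_i^\top x[k],\quad i=1,\dots,m,\tag{1}$$

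where $x[k]\in\mathbb R^n$. We assume throughout that the plant is *lossless*, i.e., that $A$ is orthogonal. Any linear plant with bounded trajectories takes this form after its decaying modes are discarded and coordinates are changed. We normalize $\|C\|\le1$, where $C$ has rows $c_i^\top$.

For each eigenvalue $\lambda$, let the $g_\lambda$ columns of $V_\lambda$ be an orthonormal basis of its eigenspace. Define the *multiplicity* and the *observability margin*

$$g=\max_\lambda g_\lambda,\qquad \mu=\min_\lambda\min_{\|v\|=1}\|CV_\lambda v\|.$$

The *gap* $\delta$ is the minimum of $1$ and all distances between distinct eigenvalues. We assume that $(A,C)$ is observable, i.e., that $\mu>0$.

The communication graph $\mathcal G$ has a link $j\to i$ when sensor $i$ hears sensor $j\ne i$, and $\mathcal N_i^-$ is the set of such $j$. It is *undirected* if every link is also present in reverse. A *scheme of dimension $r$* gives each sensor a state $z_i\in\mathbb R^r$ with

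$$z_i[k+1]=b_iy_i[k]+\sum_{j\in\mathcal N_i^-\cup\{i\}}W_{ij}z_j[k]+\nu_i[k].\tag{2}$$

The $\nu_i[k]$ are independent standard Gaussian vectors, and the weights are real and constant. Compactly, $z[k+1]=Wz[k]+By[k]+\nu[k]$. The scheme is *scalar* if $r=1$ and *memoryless* if all $W_{ii}=0$. The scheme of [1] is the noiseless case with $r=1$ and $b_i=1$.

We require $W$ to be stable (spectral radius less than one), since otherwise the noise alone makes the states unbounded. We consider (2) in steady state, and define its *power* as

$$P=\sup_{\|x[0]\|\le1}\mathbb E\|z[0]\|^2 .$$

The *data* of sensor $i$ are $y_i$, $z_i$ and the $z_j$ with $j\in\mathcal N_i^-$. For $\varepsilon\in(0,1]$, let $T(\varepsilon)$ be the least positive $T$ for which every sensor has an estimator $\hat x$, based on its data at times $0,\dots,T-1$, such that

$$\mathbb E\|\hat x-x[0]\|^2\le\varepsilon^2\quad\text{whenever }\|x[0]\|\le1 .$$

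Estimators may be nonlinear. Unlike [1], we ask them to recover the plant state only. The *energy* of the scheme is

$$\mathsf E(\varepsilon)=P\,T(\varepsilon).$$

*Problem 1:* Determine how fast the energy of the best scalar scheme can grow with $m$.

*Problem 2:* Determine which dimension $r$ prevents exponential growth, and how far additional links can replace dimension.

## III. Terminology and Previous Results

Let $\mathbb T$ be the unit circle, and let $\int$ denote the average over $\mathbb T$. We write $\log$ for the binary logarithm, and $a=e^{\pm\eta}b$ for $e^{-\eta}b\le a\le e^{\eta}b$. All implied constants are absolute, and $O(\log\log m)$ is read as $O(1)$ for $m=2$.

The $rm$ coordinates of $z$ are called *registers*. The *resolvent* of $W$ is $H(\zeta)=(\zeta I-W)^{-1}$. In steady state,

$$\bar z[k]:=\mathbb E z[k]=\sum_\lambda\lambda^kH(\lambda)BCV_\lambda V_\lambda^*x[0].\tag{3}$$

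The process $z-\bar z$ is stationary and Gaussian, with spectral density $HH^*$. Hence the covariance matrix $\Sigma$ of any finite set of its scalar samples satisfies

$$(1+\|W\|)^{-2}I\preceq\Sigma\preceq\max_{\mathbb T}\|H\|^2\,I.\tag{4}$$

For a scalar scheme, Cramer's rule gives the path formula [19]

$$H_{ij}(\zeta)=\sum_{\pi}w(\pi)\,\frac{\det(\zeta I-W_{\setminus\pi})}{\det(\zeta I-W)} .\tag{5}$$

Here $\pi$ ranges over the simple paths from $j$ to $i$, $w(\pi)$ is the product of the weights on $\pi$, and $W_{\setminus\pi}$ is $W$ with the vertices of $\pi$ deleted.

When $A$ is nonsingular, the conditions of [1, Theorem 4] ask that the communication graph be strongly connected and spanned by disjoint cycles. We use these conditions only for comparison.

A *connected dominating set* of an undirected graph is a vertex set that induces a connected subgraph and contains a neighbor of every vertex outside it.

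**Theorem 1** ([12, Theorem 1.2]). The vertices of a $K$-vertex-connected graph on $m$ vertices can be partitioned into $\Omega(1+K/\log^5m)$ connected dominating sets. $\diamond$

We also borrow three ideas. The reflection in Lemma 1 is the folding operation for continued fractions [13]. It appears with arbitrary gains in [14], and is applied to nilpotent tridiagonal matrices in [15]. What we add is a choice of gains that controls every resolvent entry from above and below. Lemma 2 is a variant of the heavy path decomposition [16]. Finally, Theorem 4 reads traces from the logarithm of a transfer function, as in the sum rules for Jacobi matrices [17].

## IV. Limited Energy Analysis and Design

This section constructs weights under which every frequency travels between every pair of sensors. Lemma 1 treats lines of special lengths. Lemma 2 cuts a tree into such lines, and Theorem 2 joins them. Lemma 3 then turns such weights into an estimation scheme.

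**Lemma 1.** Let $\rho\ge16$, $\eta=2/\rho$ and $d\ge1$. Consider the undirected path with $2^d-1$ vertices and ends $p,q$, where $p=q$ if $d=1$. There exist a nilpotent memoryless scalar weight matrix with entries of modulus at most $\sqrt\rho$, numbers $u_i\in[1,\rho^{(d-1)/2}]$, and positive functions $\phi_i,\psi_i$ on $\mathbb T$ such that, on $\mathbb T$:

(a) $|H_{ij}|=e^{\pm\eta}\phi_i\psi_j$ for all $i,j$;

(b) $\phi_i=e^{\pm(d-1)\eta}u_i$ and $\psi_i=e^{\pm(d-1)\eta}u_i$ for all $i$;

(c) $\phi_i=\psi_i=u_i=\rho^{(d-1)/2}$ for $i\in\{p,q\}$, and $|H_{pq}|=|H_{qp}|=\rho^{d-1}$. $\diamond$

*Proof.* For $d=1$, take $W=0$ and $\phi=\psi=u=1$.

Given the matrix for $d$, take two copies of the weighted path, with vertices $i^+$ and $i^-$. Join $p^+$ and $p^-$ to a new vertex $c$, with weights

$$W_{p^+c}=W_{p^-c}=W_{cp^+}=\beta,\qquad W_{cp^-}=-\beta,\qquad \beta=\sqrt\rho/u_p .$$

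The Schur complement at $c$ is $\zeta-\beta^2H_{pp}+\beta^2H_{pp}=\zeta$. The new characteristic polynomial is therefore a power of $\zeta$. For signs $\sigma,\tau$, block inversion gives the new resolvent

$$H'_{cc}=\frac1\zeta,\qquad H'_{i^\sigma c}=\frac{\beta H_{ip}}\zeta,\qquad H'_{cj^\tau}=\frac{\tau\beta H_{pj}}\zeta,$$

$$H'_{i^\sigma j^\tau}=\frac{\tau\beta^2H_{ip}H_{pj}}{\zeta}+\mathbf 1_{\sigma=\tau}H_{ij}.\tag{6}$$

Set $\phi'_c=\psi'_c=u'_c=1$ and

$$\phi'_{i^\pm}=\beta|H_{ip}|,\qquad\psi'_{i^\pm}=\beta|H_{pi}|,\qquad u'_{i^\pm}=\sqrt\rho\,u_i .$$

By (a) and (c), $\phi'_{i^\pm}=e^{\pm\eta}\sqrt\rho\,\phi_i$, and likewise for $\psi'$. This proves (b).

The new ends are $q^\pm$, where $\phi'=\psi'=\beta\rho^{d-1}=\rho^{d/2}=u'$. They lie in different copies, so (6) gives end-to-end gains of modulus $\rho^d$. This proves (c).

Property (a) holds with no error unless both vertices lie in the same copy. In that case, the ratio of the second term of (6) to the first has modulus at most

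$$\frac{e^{\eta}\phi_i\psi_j}{e^{-2\eta}\rho\,\phi_i\psi_j}\le\frac{1.5}{\rho}.$$

Since $e^{-\eta}\le1-1.5/\rho$ and $1+1.5/\rho\le e^\eta$, property (a) follows. ∎

In a rooted tree, call a descending path a *block* if it has $2^d-1$ vertices for some $d\geq1$.

**Lemma 2.** Every rooted tree with $m$ vertices can be partitioned into blocks so that each descending path from the root meets at most $3\log m+1$ blocks. $\diamond$

*Proof.* Let the height $h\le m$ be the largest number of vertices on a descending path. We prove the bound $\log h+2\log m+1$ by induction on $m$. The case $m=1$ is clear.

The vertices whose subtrees have more than $m/2$ vertices form a descending path from the root, which we call the spine. Cover it by blocks $Q_1,Q_2,\dots$ as follows. The block $Q_j$ starts at the highest uncovered spine vertex and contains as many spine vertices as possible. It may leave the spine.

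Let $l_j$ be the number of uncovered spine vertices before $Q_j$ is chosen. The interval $[l_j/2,l_j]$ contains a number $2^d-1$, so $l_{j+1}\le l_j/2$. Thus $l_j\le h/2^{j-1}$, and there are at most $\log h+1$ of these blocks.

What remains is a union of subtrees with at most $m/2$ vertices each, which we partition by induction. Suppose that one of them has height $h'$ and hangs from $Q_j$. We claim that

$$j\le2+\log(h/h').\tag{7}$$

This is clear for $j=1$. For $j\ge2$, let the top of $Q_j$ be the $a$-th spine vertex counted from the top of $Q_{j-1}$, so that $a\le l_{j-1}$. Some descending path with at least $a+h'$ vertices starts at the top of $Q_{j-1}$ and passes through the top of $Q_j$.

The interval $[a,2a]$ contains a number $2^d-1$. If $h'\ge a$, an initial segment of that path would therefore be a block with more spine vertices than $Q_{j-1}$. Hence $h'<a\le h/2^{j-2}$, which proves (7).

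A path from the root into this subtree meets at most $j+\log h'+2\log(m/2)+1$ blocks. By (7), this is at most $\log h+2\log m+1$. ∎

**Theorem 2.** Every connected undirected graph on $m\ge2$ vertices carries a stable memoryless scalar weight matrix, with entries of modulus at most $4\sqrt{\log m}$, such that

$$m^{-25}\le|H_{ij}(\zeta)|\le3(16\log m)^{\log m}\qquad\text{for all }i,j\text{ and }\zeta\in\mathbb T .$$

If the graph has a Hamiltonian path, the upper bound can be replaced by $m^6$. $\diamond$

*Proof.* *(Construction)* Root a spanning tree and partition it by Lemma 2. Links outside the tree get weight zero. Weight every block by Lemma 1, with a common $\rho$ to be chosen. Put $\chi=e^{\eta\log m}$. Let $\chi_p=1$ if $p$ is an end of its block, and $\chi_p=\chi$ otherwise. Every block has $d-1\le\log m$, so $\phi_p$ and $\psi_p$ lie in $[u_p/\chi_p,\,u_p\chi_p]$.

For a block $Q$ with top vertex $q$, let $m_Q$ be the size of the subtree rooted at $q$. If $q$ has a parent $p$, lying in a block $Q'$, call $pq$ a *bridge* and set

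$$\gamma_Q=\frac15\sqrt{\frac{m_Q}{m_{Q'}}},\qquad W_{pq}=W_{qp}=\frac{\gamma_Q}{\chi_pu_pu_q}.$$

The sum of $\gamma_Q^2$ over the bridges incident to any one block is at most $2/25$.

For $\zeta\in\mathbb T$, normalize resolvent entries and weights by

$$\tilde H_{ij}=\frac{H_{ij}}{\phi_i\psi_j},\qquad \tilde W_{ij}=\psi_iW_{ij}\phi_j .$$

Both normalized weights of a bridge lie in $[\gamma_Q/\chi_p^2,\,\gamma_Q]$. The normalized resolvent entries of an isolated block have modulus in $[0.88,1.14]$, because $\eta\le1/8$.

*(Entries within a block)* Let $S$ be a union of blocks that is connected in the tree. We claim that the resolvent $H^S$ of the restriction of $W$ to $S$ exists on $\mathbb T$, and that

$$\tfrac12\le|\tilde H^S_{ij}|\le2\quad\text{whenever $i$ and $j$ lie in the same block.}\tag{8}$$

We use induction on the number of blocks. Fix a block $Q\subseteq S$. Each component $S'$ of $S\setminus Q$ is attached to $Q$ by one bridge $vv'$, with $v\in Q$, and satisfies the claim. Eliminating these components gives the normalized Schur complement $(\tilde H^Q)^{-1}-D$. Here $D$ is diagonal, and $S'$ contributes $\tilde W_{vv'}\tilde H^{S'}_{v'v'}\tilde W_{v'v}$ to $D_{vv}$. Consequently $\sum_v|D_{vv}|\le4/25$.

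Since $1.14\cdot4/25<1/5$, the entries of $(\tilde H^QD)^t\tilde H^Q$ have modulus at most $1.14\cdot5^{-t}$. The sum of these matrices over $t\ge0$ converges and inverts the Schur complement. It differs from $\tilde H^Q$ by less than $0.29$ in each entry. This proves (8).

The same argument applies when all bridge weights are multiplied by a factor in $[0,1]$. As that factor increases from $0$, where the matrix is nilpotent, to $1$, no eigenvalue meets $\mathbb T$. Hence $W$ is stable.

*(Entries across blocks)* Let $i,j\in S$ lie in different blocks. Let $vv'$ be the first bridge on the tree path from $i$ to $j$, and let $S'$ be the part of $S$ beyond it. The resolvent identity for the removal of this bridge gives

$$\tilde H^S_{ij}=\tilde H^S_{iv}\,\tilde W_{vv'}\,\tilde H^{S'}_{v'j}.$$

By iteration, $\tilde H_{ij}$ is a product of $\ell$ normalized bridge weights and $\ell+1$ entries covered by (8). Lemma 2 gives $\ell\le6\log m$.

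The ratios $m_Q/m_{Q'}$ telescope along the ascending part of the path, and also along its descending part. The product of the $\gamma_Q$ therefore lies in $[5^{-\ell}/m,\,5^{-\ell}]$. Moreover, $\chi^{-2}\le\phi_i\psi_j\le\chi^2\rho^{\log m}$. If $\ell'$ of the bridges have $\chi_p\ne1$, we obtain

$$\frac{10^{-\ell}\chi^{-2\ell'-2}}{2m}\le|H_{ij}|\le2\chi^2\rho^{\log m}.$$

This also holds for $i,j$ in the same block, with $\ell=0$.

Taking $\rho=16\log m$ makes $\chi^2=e^{1/4}$ and gives the stated bounds. If there is a Hamiltonian path, use it as the tree and root it at an end. Every bridge then joins ends of blocks, so $\ell'=0$, and $\rho=16$ suffices. ∎

**Remark 1.** Symmetric weights cannot do this on graphs of large diameter. If $W$ is symmetric and stable, approximating $t\mapsto1/(\mathrm i-t)$ by polynomials on $[-1,1]$ shows that $|H_{ij}(\mathrm i)|$ decays exponentially with the distance between $i$ and $j$, as in [18]. $\diamond$

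A *relay system of order $g$ and quality $\Gamma\ge1$* consists of a stable memoryless weight matrix $W_0$, with resolvent $H_0$, and disjoint sets of registers $I_1,\dots,I_g$, such that:

1. $\|W_0\|\le\Gamma$, and $\|H_0\|\le\Gamma$ on $\mathbb T$;
2. for every $\alpha$, each sensor is heard by another sensor that owns a register in $I_\alpha$;
3. each sensor has among its data *reading registers* $o_1,\dots,o_g$ such that, on $\mathbb T$, $|[H_0]_{o_\alpha p}|\ge1/\Gamma$ for $p\in I_\alpha$, and $[H_0]_{o_\alpha p}=0$ for $p\in I_{\alpha'}$ with $\alpha'\ne\alpha$.

**Lemma 3.** Suppose that $\mathcal G$ carries a relay system of dimension $r$, order $g$ and quality $\Gamma$. For every plant (1) of multiplicity $g$, there is a memoryless scheme of dimension $r$ with

$$\mathsf E(\varepsilon)\le\frac{(rmn\Gamma/\mu)^{O(1)}}{\delta\varepsilon^2}.$$

Each $b_i$ is the all-ones vector, and each sensor's estimator is linear in its reading registers. $\diamond$

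*Proof.* *(Perturbation)* Let $M=rm$. For every register $q$ and every $\alpha$, choose $p(\alpha,q)\in I_\alpha$ whose owner hears the owner of $q$. Let $\Delta$ have independent entries $\xi_{\alpha q}$, uniform on $[-1,1]$, in the positions $(p(\alpha,q),q)$, and zeros elsewhere. Then $\|\Delta\|\le M$. Set

$$W=W_0+\theta\Delta,\qquad\theta=\frac{\mu}{16mn^{3/2}M^3\Gamma^5}.$$

This matrix is memoryless. By the maximum principle, $\|H_0(\zeta)\|\le\Gamma$ for $|\zeta|\ge1$. A Neumann series shows that $W$ is stable and that, on $\mathbb T$,

$$\|H\|\le2\Gamma,\qquad\|H-H_0-\theta H_0\Delta H_0\|\le2\theta^2M^2\Gamma^3.\tag{9}$$

*(Gain at each eigenvalue)* Fix a sensor and an eigenvalue $\lambda$, and put $Y=H_0(\lambda)BCV_\lambda$. Since $\|\lambda I-W_0\|\le2\Gamma$, we have $\|Yv\|\ge\mu/(2\Gamma)$ for all unit $v$.

Let $R$ be the square matrix formed by the rows $o_1,\dots,o_{g_\lambda}$ of $(I+\theta H_0(\lambda)\Delta)Y$. By property 3, its row $\alpha$ is

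$$R_\alpha=Y_{o_\alpha}+\theta\sum_q\xi_{\alpha q}\,[H_0(\lambda)]_{o_\alpha,p(\alpha,q)}\,Y_q ,$$

where $Y_q$ is row $q$ of $Y$. Different rows of $R$ depend on disjoint sets of random variables.

Condition on the variables of the other rows, and choose a unit vector $v_\alpha$ that those rows annihilate. For some $q$, the number $R_\alpha v_\alpha$ is an affine function of $\xi_{\alpha q}$ whose slope has modulus at least

$$s=\frac{\theta\mu}{2\Gamma^2\sqrt M}.$$

Hence $|R_\alpha v_\alpha|<s/(2mn)$ with probability at most $1/(2mn)$. There are $mn$ choices of the sensor, $\lambda$ and $\alpha\le g_\lambda$. With probability at least $1/2$, none of these events occurs, and we fix such a $\Delta$.

The columns of $R^{-1}$ are then $v_\alpha/(R_\alpha v_\alpha)$. Thus the least singular value of $R$ is at least $2\sigma$, where $\sigma=s/(4mn^{3/2})$.

Let $G_\lambda$ consist of the rows $o_1,\dots,o_g$ of $H(\lambda)BCV_\lambda$. By (9) and $\|BCV_\lambda\|\le\sqrt M$, its first $g_\lambda$ rows differ from $R$ by at most $2\theta^2M^{5/2}\Gamma^3=\sigma$ in norm. Hence $\|G_\lambda v\|\ge\sigma\|v\|$ for all $v$.

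*(Estimation)* By (3), the readings at time $k$ have mean $\sum_\lambda\lambda^kf_\lambda$, where $f_\lambda=G_\lambda V_\lambda^*x[0]$. For distinct eigenvalues, $|\sum_{k<T}(\lambda\bar\lambda')^k|\le2/\delta$. Thus, for $T\ge4n/\delta$,

$$\sum_{k<T}\Big\|\sum_\lambda\lambda^kf_\lambda\Big\|^2\ge\Big(T-\frac{2n}\delta\Big)\sum_\lambda\|f_\lambda\|^2\ge\frac{T\sigma^2}2\|x[0]\|^2 .$$

By (4) and (9), least squares has mean square error at most $8n\Gamma^2/(T\sigma^2)$. Therefore

$$T(\varepsilon)\le\Big\lceil\frac{4n}\delta+\frac{8n\Gamma^2}{\sigma^2\varepsilon^2}\Big\rceil .$$

Finally, (3), (4) and (9) give $P\le4\Gamma^2(nr+M)$. ∎

## V. Main Results

We begin with undirected networks.

**Theorem 3.** Let $\mathcal G$ be connected and undirected. Suppose that its vertices are partitioned into $\kappa$ connected dominating sets with at least two vertices each; $\kappa=1$ is always possible. For every observable lossless plant there is a memoryless scheme of dimension $r=\lceil g/\kappa\rceil$ with

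$$\mathsf E(\varepsilon)\le m^{O(\log\log m)}\,\frac{(n/\mu)^{O(1)}}{\delta\varepsilon^2}.\tag{10}$$

If $\kappa=1$, each sensor estimates the plant from its own state alone. If, in addition, $\mathcal G$ has a Hamiltonian path, the first factor can be replaced by $m^{O(1)}$. $\diamond$

*Proof.* For each set $S$ of the partition and each $l\le r$, let the $l$-th registers of the sensors in $S$ form a *layer*. Weight each layer by applying Theorem 2 to the subgraph induced by $S$, and put no weights between layers. There are $\kappa r\ge g$ layers. Choose $g$ of them as $I_1,\dots,I_g$.

Every sensor has a neighbor in each $S$, because $S$ is dominating, connected and not a singleton. Let $o_\alpha$ be the sensor's own register in $I_\alpha$ if it has one, and a neighbor's register in $I_\alpha$ otherwise. This is a relay system of quality $m^{O(\log\log m)}$, or $m^{O(1)}$ in the Hamiltonian case. Since $r\le n$, Lemma 3 gives the result. ∎

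**Remark 2.** For simple eigenvalues, Theorem 3 uses exactly the update rule of [1], with scalar states and $b_i=1$. No spanning union of cycles is needed. The weights of Theorem 2 are computed in polynomial time from the graph alone. The random perturbation of Lemma 3 uses only $n$, $g$ and $\mu$. $\diamond$

The trade-off between links and dimension suggested in [1] can now be quantified up to a polylogarithmic factor. Part (ii) below is the familiar cut obstruction, cf. [6], [7].

**Corollary 1.** Let $\mathcal G$ be connected and undirected.

(i) There is an absolute constant $c$ with the following property. If $\mathcal G$ is $K$-vertex-connected and $rK\ge c\,g\log^5m$, then every observable lossless plant of multiplicity $g$ admits a memoryless scheme of dimension at most $r$ that satisfies (10).

(ii) If removing $K$ vertices disconnects $\mathcal G$, and $rK<g\le m/2$, then some lossless plant of multiplicity $g$, with $\delta=\mu=1$, has $\mathsf E(1/2)=\infty$ for every scheme of dimension $r$. $\diamond$

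*Proof.* For (i), merge the sets of Theorem 1 in pairs, with one triple if necessary, to remove singletons. If there is only one set, keep it. Then apply Theorem 3.

For (ii), let $U$ be the cut and $S$ the smallest component that it leaves. Take $A=I_g$, and let $g$ sensors outside $S$ measure one coordinate each. The other sensors measure zero.

The rows of $(I-W)\bar z=BCx$ that belong to $S$ are $r|S|$ independent homogeneous equations in the registers of $S\cup U$. Hence the map $x\mapsto\bar z_{S\cup U}$ has rank at most $rK<g$. For a unit vector $x$ in its kernel, the sensors in $S$ have identically distributed data under $x$ and $-x$. ∎

We turn to directed networks. For $N\ge3$, let $\mathcal Q_N$ have the $m=4N$ vertices $1_j,2_j,3_j,4_j$, $j=1,\dots,N$, and the links

$$1_j\to2_j\to3_j\to4_j\to1_j\quad(j\le N),\qquad 3_j\to1_{j+1}\to2_j\quad(j<N).$$

This graph is strongly connected and spanned by $N$ disjoint squares. It therefore meets the conditions of [1], even for memoryless sensors.

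**Theorem 4.** There is an observable lossless plant on $\mathcal Q_N$, with $n=6m$, $g=1$, $\delta\ge1/(2m)$ and $\mu=1/(2\sqrt m)$, such that:

(i) every memoryless scalar scheme has $\mathsf E(1/2)\ge e^{\Omega(m)}$;

(ii) every scalar scheme has $\mathsf E(1/2)\ge e^{\Omega(m^{1/4})}$. $\diamond$

*Proof.* Let $A=A_1\oplus A_2$, where $A_h$ is the signed cyclic shift with characteristic polynomial $\zeta^{n_h}+1$, and $n_1=2m$, $n_2=4m$. Sensor $1_1$ measures the first coordinate of the first block. Sensor $2_N$ measures the first coordinate of the second block. The other sensors measure zero.

The eigenvalues are distinct nonreal $8m$-th roots of unity, and each eigenvector has entries of constant modulus on its block. This gives the stated parameters, as well as $|\operatorname{Im}\lambda|\ge1/(2m)$.

Consider a scalar scheme of finite energy. Write $T=T(1/2)$, $\Lambda=\ln(PT)$ and $a_v=W_{vv}$. The noise alone gives

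$$P\ge\sum_{t\ge0}\|W^t\|_F^2=\int\|H\|_F^2 .$$

It follows that $P\ge m$, that $\|W\|\le\sqrt P$, and that every eigenvalue $\omega$ of $W$ has $1-|\omega|\ge1/(2P)$. For a measuring sensor $i$, take $x[0]=c_i$ in $By[0]=\bar z[1]-W\bar z[0]$. This gives $|b_i|\le2P$.

*(Step 1: two gains cannot be small.)* Let $F=H_{1_N,1_1}$. Let $\lambda$ be an eigenvalue of $A_1$, with unit eigenvector $v$. Since $v\perp\bar v$, the vector $x=\sqrt2\operatorname{Re}v$ has norm one.

Under $x[0]=\pm x$, sensor $2_N$ measures zero, and its other data are $z_{1_N}$ and $z_{2_N}$. Row $2_N$ of $(\lambda I-W)H(\lambda)=I$ gives

$$(\lambda-a_{2_N})H_{2_N,1_1}(\lambda)=W_{2_N,1_N}F(\lambda).$$

As $a_{2_N}$ is real, $|H_{2_N,1_1}(\lambda)|\le2m\sqrt P\,|F(\lambda)|$. By (3), the data over $T$ steps are Gaussian with mean $\pm f$, where

$$\|f\|^2\le40\,Tm^2P^3|F(\lambda)|^2 .$$

By (4), their covariance satisfies $\Sigma\succeq I/(4P)$.

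By Markov's inequality, the sign of $x^\top\hat x$ distinguishes the two hypotheses with error probability at most $1/4$ under each. The total variation distance between the two Gaussian laws is thus at least $1/2$. It is also at most $\|\Sigma^{-1/2}f\|\le2\sqrt P\|f\|$. Hence

$$|F(\lambda)|\ge e^{-O(\Lambda)}\quad\text{whenever }\lambda^{n_1}=-1.\tag{11}$$

Sensor $1_1$ hears only $4_1$. The same argument therefore gives (11) for $F'=H_{4_1,2_N}$, with $n_2$ in place of $n_1$.

*(Step 2: a sum rule.)* The only link out of $2_j$ leads to $3_j$. Hence, apart from loops, the simple cycles of $\mathcal Q_N$ are the squares and the triangles $2_j\to3_j\to1_{j+1}\to2_j$. Let $s_j$ and $t_j$ be the products of the weights on the $j$-th square and the $j$-th triangle.

The simple paths from $1_1$ to $1_N$ and from $2_N$ to $4_1$ are unique:

$$\pi=(1_1,2_1,3_1,1_2,2_2,3_2,\dots,1_N),$$

$$\pi'=(2_N,3_N,4_N,1_N,2_{N-1},3_{N-1},4_{N-1},1_{N-1},\dots,2_1,3_1,4_1).$$

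Each meets every square and every triangle, and together they cover all vertices. By (5),

$$F(\zeta)=w(\pi)\frac{\prod_{v\notin\pi}(\zeta-a_v)}{\prod_\omega(\zeta-\omega)},\tag{12}$$

where $\omega$ runs over the eigenvalues of $W$ with multiplicity.

Multiply (11) over its $n_1$ points. We use $\prod_\lambda|\lambda-a|=|1+a^{n_1}|\le2\max(1,|a|)^{n_1}$ and $|1+\omega^{n_1}|\ge1/(2P)$. Together with Jensen's formula and $n_1\ge m$, this gives

$$\int\ln|F|=\ln|w(\pi)|+\sum_{v\notin\pi}\ln^+|a_v|\ge-O(\Lambda).\tag{13}$$

On the other hand, $\int\ln^+|F|\le\frac12\ln(1+P)$ by concavity. Hence $\int\big|\ln|F|\big|=O(\Lambda)$.

Put $\tilde a_v=a_v$ if $|a_v|\le1$, and $\tilde a_v=1/a_v$ otherwise. Expanding the logarithm of each factor of (12) in a Fourier series gives, for integers $p\ge1$,

$$\Big|\operatorname{tr}W^p-\sum_{v\notin\pi}\tilde a_v^{\,p}\Big|=2p\,\Big|\int\operatorname{Re}(\zeta^p)\ln|F|\Big|=O(p\Lambda).\tag{14}$$

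Both (13) and (14) also hold for $F'$ and $\pi'$.

There are no cycles of length two, so $\operatorname{tr}W^2=\sum_va_v^2$. Since $\tilde a_v^2\le a_v^2$, the case $p=2$ of (14) gives $\sum_{v\in\pi}a_v^2=O(\Lambda)$, and likewise for $\pi'$. Therefore

$$Z^2:=\sum_va_v^2=O(\Lambda),\qquad|\operatorname{tr}W^6|+|\operatorname{tr}W^8|=O(\Lambda),\tag{15}$$

where the second bound follows from (14) and $\tilde a_v^{\,p}\le a_v^2$ for $p=6,8$.

As $\ln^+|a|\le a^2$, (13) now yields $|w(\pi)w(\pi')|\ge e^{-O(\Lambda)}$. The product $w(\pi)w(\pi')$ equals $\prod_{j=2}^{N-1}s_jt_j$ times nine weights, each of modulus at most $\sqrt P$. Hence

$$\prod_{j=2}^{N-1}|s_jt_j|\ge e^{-O(\Lambda)}.$$

If $\Lambda\ge N$, both assertions hold. Otherwise, the inequality of arithmetic and geometric means gives

$$X^2+Y^2=\Omega(N),\qquad\text{where }X^2=\sum_jt_j^2,\quad Y^2=\sum_js_j^2.\tag{16}$$

*(Step 3: the echoes cannot cancel.)* A closed walk decomposes into simple cycles with a connected union, and its weight is the product of their weights. Distinct triangles are disjoint, and so are distinct squares. A closed walk of length six that uses no loop therefore goes twice around one triangle. One of length eight goes twice around one square. These walks contribute $3X^2$ to $\operatorname{tr}W^6$ and $4Y^2$ to $\operatorname{tr}W^8$.

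For a memoryless scheme there are no other contributions. Then (15) and (16) give $N=O(\Lambda)$, which proves (i).

In general, group the remaining closed walks by their numbers of loops, triangles and squares. Each of these walks has at least two cycles, counted with multiplicity, and each cycle occurs in boundedly many of them. Apply the Cauchy–Schwarz inequality to two of the factors, and bound each other factor by $Z$, $X$ or $Y$. With (15), we obtain

$$X^2=O(\Lambda+Z^6+XZ^3+YZ^2),$$

$$Y^2=O(\Lambda+Z^8+XZ^5+YZ^4+X^2Z^2+XYZ).$$

Write $X=\Lambda^{3/2}X_0$ and $Y=\Lambda^2Y_0$, and recall that $Z^2=O(\Lambda)$ and $\Lambda\ge1$. The first bound gives $X_0^2=O(1+Y_0)$. The second then gives $Y_0^2=O(1+Y_0^{3/2})$. Thus $X_0$ and $Y_0$ are bounded, and (16) gives $N=O(\Lambda^4)$. This proves (ii). ∎

**Remark 3.** On a line, adjacent cycles have equal length, so their echoes arrive together and can be cancelled by signs. In $\mathcal Q_N$, adjacent cycles have lengths three and four. The relevant traces become sums of squares, and no choice of real weights cancels them in a memoryless scheme. $\diamond$

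The last result shows that doubling the dimension removes this obstruction. It also shows that the exponent in Theorem 4(i) is optimal up to a factor $\log m$.

**Theorem 5.** Let $\mathcal G$ be strongly connected. Every observable lossless plant admits:

(i) a memoryless scheme of dimension $2g$ with $\mathsf E(\varepsilon)\le(mn/\mu)^{O(1)}/(\delta\varepsilon^2)$;

(ii) a memoryless scheme of dimension $g$ with $\mathsf E(\varepsilon)\le m^{O(m)}(n/\mu)^{O(1)}/(\delta\varepsilon^2)$.

In both, each sensor estimates the plant from its own state alone. $\diamond$

*Proof.* By Lemma 3, it suffices to construct relay systems of order one and take $g$ uncoupled copies.

(i) Choose a root, a spanning tree directed toward it, and a spanning tree directed away from it. Connect the first registers of the sensors along the first tree, with unit weights, and let $I_1$ be the set of these registers. Connect the second registers along the second tree, with unit weights, using the root's first register as the source. The root reads its first register, and every other sensor reads its second.

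The resulting register graph is acyclic, with at most one path between any two registers. There is a path from each register of $I_1$ to each reading register. All resolvent entries thus have modulus zero or one, and those required to be nonzero have modulus one. The quality is at most $2m$.

(ii) Let $W_0=\tau L$, where $L_{ij}=1$ if $j\to i$ and $L_{ij}=0$ otherwise. By strong connectivity, the entries of the adjugate of $I-tL$ are nonzero integer polynomials in $t$ of degree less than $m$. Together they have fewer than $m^3$ roots. Choose $\tau\in[1/(4m),1/(2m)]$ at distance at least $1/(8m^4)$ from the moduli of all these roots.

For $|t|=\tau$, each adjugate entry has modulus at least $(8m^4)^{-m}$, while $|\det(I-tL)|\le(3/2)^m$. Since $H_0(\zeta)=\zeta^{-1}(I-(\tau/\zeta)L)^{-1}$ and $\|W_0\|\le1/2$, we obtain a relay system of quality $(12m^4)^m$. In it, $I_1$ contains all registers and each sensor reads its own. ∎

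## VI. Illustrative Example

For seven sensors on a line, Lemma 1 with $\rho=16$ gives

$$W=\begin{bmatrix}0&4&0&0&0&0&0\\4&0&-4&0&0&0&0\\0&4&0&1&0&0&0\\0&0&1&0&-1&0&0\\0&0&0&1&0&4&0\\0&0&0&0&-4&0&4\\0&0&0&0&0&4&0\end{bmatrix}.$$

Every link is used in both directions, yet $W^7=0$, and

$$H_{71}=-256\zeta^{-7},\qquad H_{17}=256\zeta^{-7},\qquad H_{11}=\zeta^{-1}+16\zeta^{-3}-256\zeta^{-7}.$$

Between its ends, the line acts as a pure amplified delay in both directions.

For comparison, give every link of a line of $m$ sensors the averaging weight $1/2$. The end-to-end gain is then $2/U_m(\zeta)$, where $U_m$ is the Chebyshev polynomial of the second kind. For a plant that oscillates with period four, so that $\zeta=\mathrm i$, its modulus is $1/204$ when $m=7$, and below $10^{-48}$ when $m=127$. With the weights of Lemma 1 and $\rho=16$, all gains among $127$ sensors, at all frequencies, lie between $0.19$ and $9\cdot10^{7}$.

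## VII. Conclusions

We have bounded the energy that stable time-invariant limited communication schemes need in order to estimate a lossless plant in noise. For simple eigenvalues and polynomially bounded plant parameters, one memoryless scalar per sensor gives almost polynomial energy on every connected undirected graph. On directed graphs, the same sensors can need exponential energy even when the structural conditions hold, while two scalars always give polynomial energy under strong connectivity.

The exponents in our upper bounds are large and have not been optimized, and unstable plants and process noise are not covered. Three questions remain open. The first is whether the factor $\log\log m$ in Theorem 3 is necessary. The second is the true exponent in Theorem 4(ii). The third is whether dimension $2g$ is necessary on directed graphs when $g\ge2$.
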